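# Asymptotic Enumeration of the Extreme Points of Symmetric Kantorovich Polytopes and the Proportion of Monge States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the polytope of symmetric $N$-marginal couplings of the uniform measure on $\ell$ sites. Vögler determined by computer, for small $N$ and $\ell$, how many of its extreme points are Monge states. We treat this question asymptotically. For every fixed $N\ge3$ and all large $\ell$, the proportion of Monge states among the extreme points is at most $0.9^\ell$. When first $\ell$ and then $N$ tend to infinity, it equals $\big((2+o(1))/(\pi N)\big)^{\ell/2}$. In the same iterated limit, the number of extreme points attains McMullen's upper bound on the exponential scale, and the rescaled weights of a typical extreme point follow a half-normal law. The results also hold for the reduced polytope associated with pairwise costs, and for the face of couplings without doubly occupied sites.

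## 1 Introduction

Multi-marginal optimal transport (OT) asks for the cheapest joint law of $N$ random points whose individual laws are prescribed. It describes the strong-interaction limit of density functional theory [5, 6], where the points are indistinguishable electrons. Replacing the electron density by $\ell$ sites of equal mass leads to the problem

$$\text{Minimize }\int_{X^N}\mathsf c\,d\gamma\ \text{ over symmetric }\gamma\in\mathcal P(X^N)\text{ with one-point marginal }\overline\lambda. \tag{1.1}$$

Here $X=[\ell]=\{1,\dots,\ell\}$ and $\overline\lambda$ is uniform. The admissible couplings form the *symmetric Kantorovich polytope*. A pairwise cost $\mathsf c=\sum_{i<j}v(x_i,x_j)$ sees only the two-point marginal of $\gamma$ [9], and these marginals form the *reduced Kantorovich polytope*. A *Monge state* is the symmetrization of a coupling

$$\frac1\ell\sum_{i=1}^\ell\delta_{T_1(i)}\otimes\dots\otimes\delta_{T_N(i)},\qquad T_1,\dots,T_N\text{ permutations of }X.$$

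Each extreme point is the only optimizer for some cost. The proportion of extreme points that are Monge states therefore measures the reach of Monge's ansatz. For $N=2$ it is one, by the Birkhoff–von Neumann theorem. For $N=\ell=3$, Friesecke [8] found 22 extreme points, 7 of which are Monge. Friesecke and Vögler [10] showed that the ansatz becomes sufficient once the weights $1/\ell$ may vary. For a recent continuous counterexample with Coulomb cost, see [19].

Our starting point is the work of Vögler [21], who computed the proportion for small parameters. For $N=3$ it falls from $0.5$ at $\ell=2$ to $0.099$ at $\ell=5$. She also proved that optimizers for sufficiently repulsive pair costs avoid double occupancy when $\ell\ge N$. She asked about the fate of non-Monge extreme points of this kind in the reduced polytope, and about the values that extremal weights can take.

The aim of the present paper is to describe these polytopes for large $\ell$. Let $M=\binom{N+\ell-1}{N}$ be the number of configurations of $N$ identical particles. We show that, when first $\ell$ and then $N$ tend to infinity,

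$$\#\{\text{extreme points}\}=\Big(\frac12+o(1)\Big)^{\ell}\binom M\ell,\qquad \frac{\#\{\text{Monge extreme points}\}}{\#\{\text{extreme points}\}}=\Big(\frac{2+o(1)}{\pi N}\Big)^{\ell/2}. \tag{1.2}$$

The proportion decays exponentially for every fixed $N\ge 3$. Restricting to pairwise costs or forbidding double occupancy changes none of these statements.

For the unsymmetrized three-marginal polytope, Linial and Luria [14] constructed more than $(\ell!)^4$ half-integral vertices, against $(\ell!)^2$ Monge states. See [14, 15] for the related line-stochastic polytope. In the symmetric setting no gap of this size exists, since both the number of Monge states and the trivial upper bound $\binom M\ell$ are $\ell^{(N-1)\ell}e^{O(\ell)}$. One has to control the exponential factor.

The closest result that we know is due to Bludov and Zuev [2]. They showed that asymptotically a fraction $2^{1-\ell}$ of all families of $\ell$ subsets of $[\ell]$, of unrestricted sizes, are minimal balanced collections. The same factor appears in Wendel's theorem [23], whose relation to the upper bound theorem is explained in [22]. The arguments of [2] and [23] exploit a symmetry, namely complementation or a change of sign. Sets of a fixed size $N\ll\ell$ have no such symmetry.

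In Section 2 we state the counting theorem, prove its upper bound, and count the Monge states. Section 3 shows that approximate solutions of the marginal constraint can be completed to exact extreme points, at almost no exponential cost in their number. In Section 4 we count approximate solutions by an entropy argument and obtain (1.2). Section 5 identifies the distribution of the weights of a typical extreme point.

## 2 Monge and Non-Monge Extreme Points

A *configuration* is a vector $c\in\mathbb N_0^\ell$ with $\sum_ic_i=N$. We identify $N$-element subsets of $[\ell]$ with their indicator vectors. Given a symmetric coupling, let $x_c/\ell$ be the probability of the configuration $c$. By [10] and [21, Section 2], this identifies the symmetric Kantorovich polytope with

$$P=\Big\{x\in[0,\infty)^M:\ \sum_c x_c\,c=N\mathbf 1\Big\},$$

and the Monge states with the integer points of $P$. The *weights* $x_c$ lie in $[0,N]$ and sum to $\ell$. A point of $P$ is extreme exactly when the configurations in its support are linearly independent.

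We consider three sets:

- $\mathcal E_{\rm sym}$, the extreme points of $P$;
- $\mathcal E_{\rm rep}$, those extreme points of $P$ that are supported on subsets;
- $\mathcal E_{\rm red}$, the extreme points of the reduced polytope.

An element of $\mathcal E_{\rm red}$ is called Monge if it is the two-point marginal of a Monge state. Put

$$p_N=\frac{N^Ne^{-N}}{N!},\qquad B(\ell)=\Big(\frac{e\,\ell^{N-1}}{N!}\Big)^\ell,\qquad R(\ell)=\frac{(N\ell)!}{N!^{2\ell}\,\ell!}.$$

Unless stated otherwise, $N\ge3$ is fixed and constants may depend on it. Stirling's formula gives $\binom M\ell=e^{o(\ell)}B(\ell)$ and $R(\ell)=e^{o(\ell)}p_N^\ell B(\ell)$.

**Theorem 2.1 (number of extreme points and proportion of Monge states).** *There are numbers $\vartheta_N$, $N\geq 3$, with*

$$e^{0.11}p_N\le\vartheta_N\le\tfrac12,\qquad \lim_{N\to\infty}\vartheta_N=\tfrac12,$$

*such that the following holds. Let $\mathcal E$ be any of $\mathcal E_{\rm sym},\mathcal E_{\rm rep},\mathcal E_{\rm red}$, and let $\mathcal E^{\rm Monge}$ be the set of its Monge elements. For fixed $N\ge3$ and $\ell\to\infty$,*

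$$\vartheta_N^\ell\, e^{-o(\ell)}\binom M\ell\le|\mathcal E|\le(2+o(1))\,2^{-\ell}\binom M\ell \tag{2.1}$$

*and*

$$(2p_N)^\ell e^{-o(\ell)}\le\frac{|\mathcal E^{\rm Monge}|}{|\mathcal E|}\le\Big(\frac{p_N}{\vartheta_N}\Big)^\ell e^{o(\ell)}. \tag{2.2}$$

*In particular, the proportion is at most $0.9^\ell$ for large $\ell$, and both bases in (2.2) are asymptotic to $\sqrt{2/(\pi N)}$ as $N\to\infty$.*

The proof is completed in Section 4. We begin with its easier parts.

**Lemma 2.2 (upper bound).** *The upper bound in (2.1) holds.*

*Proof.* The polytope $P$ has dimension $d=M-\ell$ and at most $M$ facets. By McMullen's upper bound theorem [18], its number of vertices is at most

$$\binom{M-\lceil d/2\rceil}{\ell}+\binom{M-\lfloor d/2\rfloor-1}{\ell}\le\frac2{\ell!}\Big(\frac{M+\ell}2\Big)^\ell .$$

Since $\ell^2=o(M)$, this proves the claim for $\mathcal E_{\rm sym}$. A face or a linear image of $P$ has no more vertices than $P$. ∎

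A *system* is a set of $N$-element subsets, called its *members*. It is *thin* if its bipartite incidence graph has no cycle of length 4 or 6. Let $W(\ell)$ be the number of extreme points of $P$ with thin support.

**Lemma 2.3 (passage to pairwise costs).** *An extreme point of $P$ with thin support is the unique optimizer of (1.1) for a pairwise cost. Consequently $|\mathcal E|\ge W(\ell)$ in all three cases.*

*Proof.* For $i\ne j$, set $v(i,j)=0$ if some member of the support contains $i$ and $j$, and $v(i,j)=1$ otherwise. On the diagonal let $v$ be any positive constant.

A configuration of cost zero is a subset all of whose pairs are covered by members. Since there is no 6-cycle, any three of its sites lie in one member. Since there is no 4-cycle, this member is determined by two of the sites. The configuration is therefore itself a member. By linear independence, the given point is the only coupling of cost zero. Its two-point marginal is thus extreme in the reduced polytope and has no other preimage in $P$. ∎

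The diagonal may be taken arbitrarily large, so these costs can be chosen in the repulsive class of [21, Theorem 5.2].

**Lemma 2.4 (number of Monge states).** *There are $O(R(\ell))$ Monge states. For large $\ell$, at least a positive constant times $R(\ell)$ of them are extreme points with thin support and all nonzero weights equal to one.*

*Proof.* Consider the $N$-regular bipartite configuration model on $\ell+\ell$ vertices, which has $(N\ell)!$ equally likely pairings. With probability bounded away from zero, the graph is simple and has no cycle of length 4 or 6 (see [17]). By Huang's theorem [13, Theorem 1.3], its $\ell\times\ell$ adjacency matrix is invertible with probability $1-o(1)$. If both events occur, the columns with weight one form an extreme point of the required kind. Each such point comes from $\ell!\,N!^{2\ell}$ pairings. This proves the second claim.

A Monge state is a multiset of $\ell$ configurations with sum $N\mathbf 1$. Remove those that are not subsets, say $a$ of them. Then remove pairs of equal subsets, say $b$ pairs, until the remaining subsets are distinct. There are at most $(C\ell^{N-1})^a(C\ell^N)^b/(a!\,b!)$ choices for the removed part. With $j=a+2b$, the remainder is a system of $\ell-j$ members with prescribed degrees $d_i\le N$. Counting pairings, the number of such systems is at most

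$$\frac{(N(\ell-j))!}{N!^{\ell-j}(\ell-j)!\prod_id_i!}\le(C\ell^{1-N})^jR(\ell).$$

Hence at most $C^{a+b}R(\ell)/(a!\,b!)$ states have given $a$ and $b$, with a larger $C$. Summing over $a,b$ proves the first claim. ∎

In particular, thin $N$-regular systems exist on every sufficiently large set of sites.

## 3 Completion of Nearly Extremal Systems

Producing many feasible supports of size $\ell$ is not enough for a lower bound. They may contain only extreme points of smaller support, and each lost member costs a factor of order $\ell^{N-1}$. This section removes that difficulty. We identify a system with its incidence matrix, whose rows are indexed by the sites.

**Definition 3.1.** Fix $\Delta\ge N$. Let $A$ be a thin system on $[n]$ with at most $n$ members and degrees at most $\Delta$. It is *$(\eta,a,\varepsilon)$-nearly extremal* if there is $x\ge0$ with $Ax\le N\mathbf 1$ such that

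1. at least $(1-\eta)n$ entries of $x$ are at least $a$;
2. the set $Y=\{y\ge0:\ Ay\le N\mathbf 1,\ \sum y_c\ge\sum x_c\}$ can be covered by at most $e^{\varepsilon n}$ Euclidean balls of radius $\varepsilon\sqrt n$.

**Proposition 3.2 (completion).** *There is $C=C(N,\Delta)$ with the following property. For $0<\eta<1/100$ and $a>0$ there is $\varepsilon>0$ such that, for large $n$ and $6\eta n\le\ell-n\le7\eta n$, every family $\mathcal A$ of $(\eta,a,\varepsilon)$-nearly extremal systems on $[n]$ satisfies*

$$\frac{W(\ell)}{B(\ell)}\ge\eta^{C\eta n}\,\frac{|\mathcal A|}{B(n)}.$$

The proof uses two operations. A *partial plan* is a thin system with positive weights $x_c$ whose *residuals* $N-\sum_{c\ni i}x_c$ are nonnegative. A site of residual zero is *full*. The plan is *basic* if the incidence matrix between the full sites and the members is square and invertible. Two sites are *far* if their distance in the incidence graph exceeds 4.

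A **move**, as in the north-west corner rule, takes $N$ pairwise far, non-full sites, one of which has a strictly smaller residual than the others. It adds them as a member with that residual as its weight. This preserves thinness and fills exactly one site. By block triangularity, a basic plan stays basic. In each move one site, the *anchor*, will be prescribed, and the other $N-1$ will be chosen freely from specified pools.

A **halving** starts from a large number $r$ of sites with a common residual $\rho>0$. Take $5(N-1)$ pairwise far sites among them and arrange these in a cycle of five members, consecutive members sharing one site. Give each member weight $\rho/2$. This fills the five shared sites. The plan stays thin, and it stays basic because the incidence matrix of an odd cycle is invertible. Next make $\lfloor r/(4N)\rfloor$ moves, each with an anchor of residual $\rho/2$ created in this halving and with $N-1$ of the still unused sites. Each move increases the number of sites of residual $\rho/2$ by $N-2\ge1$. We end with at least $r/(4N)$ such sites, and no degree has grown by more than two.

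*Proof of Proposition 3.2.* Below, $C$ may change from line to line but depends only on $N$ and $\Delta$. Decreasing $a$, we may assume $a=N2^{-p}<N/(2\Delta)$ with $p\in\mathbb N$. Fix $\tau\in(0,1/3)$ and then $\varepsilon>0$ such that

$$(4N)^{p+2}\tau\log(1/\tau)\le\eta,\qquad \varepsilon\le\tau\eta/10,\qquad 8\varepsilon^2\le a^2\tau\eta .$$

Fix disjoint subsets $F_1,\dots,F_4$ of $[\ell]\setminus[n]$ of sizes $\lceil(4N)^{p+1}\tau n\rceil$, $\lfloor\eta n\rfloor$, $\lfloor3\eta n\rfloor$ and $\lfloor n^{2/3}\rfloor$.

Let $A\in\mathcal A$. All choices below follow a fixed deterministic rule, except for the free choices in the moves. Degrees will stay $O(\log n)$, and all pools will have size $\Omega(\sqrt n)$. Each site is then far from all but $O(\log^2n)$ others, so at least half of the choices for a move are allowed.

*Step 1: a vertex of large support.* Let $G=\{c:x_c\ge a\}$. For each centre $z$ of the covering of $Y$, put $L_z=\{c\in G:z_c\le a/2\}$. Select each element of $G$ independently with probability $\tau$. If $|L_z|\ge\eta n$, the probability that at most $\tau\eta n/2$ elements of $L_z$ are selected is at most $e^{-\tau\eta n/8}$. Hence there is $S\subset G$ with $|S|\le2\tau n$ and

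$$|S\cap L_z|>\tau\eta n/2\quad\text{whenever }|L_z|\ge\eta n .$$

Let $y$ be a vertex of $\{y\ge a\mathbf 1_S,\ Ay\le N\mathbf 1\}$ that maximizes $\sum y_c$. This polytope contains $x$, so $y\in Y$, and $|y-z|\le\varepsilon\sqrt n$ for some centre $z$. At most $\tau\eta n/2$ coordinates satisfy $|y_c-z_c|\ge a/2$. They include all of $S\cap L_z$, so $|L_z|<\eta n$. They also include all zeros of $y$ in $G\setminus L_z$. Therefore $y'=y-a\mathbf 1_S$ has at least $(1-3\eta)n$ positive entries. It is a vertex of

$$\{y'\ge0,\ Ay'\le b\},\qquad b=N\mathbf 1-aA\mathbf 1_S>\tfrac N2\mathbf 1 .$$

*Step 2: creating the residuals $b$.* Start from the empty plan. Beginning with $F_1$, perform $p$ successive halvings to obtain at least $4N\tau n$ sites of residual $a$. For each of the at most $2N\tau n$ incidences $i\in c\in S$, make a move with anchor $i$, one site of residual $a$, and $N-2$ unused sites of $F_2$. In this step distances are measured in the union of $A$ and the current plan, so this union stays thin. The residuals on $[n]$ now equal $b$.

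*Step 3: inserting $y'$.* Add the members in the support of $y'$, with weights $y'$. Since $y'$ is a vertex, we can select equally many full sites in $[n]$ on which these members form an invertible matrix. Call the other full sites of $[n]$ *surplus*. There are at most $3\eta n$ of them.

A member of weight $N$ meets no other member and contains $N-1$ surplus sites. Delete all such members. Every remaining surplus site lies in at least two members, one of which comes from $A$. In that member, replace the site by a site of $F_3$, using the $j$-th site of $F_3$ for the $j$-th remaining surplus site. Afterwards neither the site nor its substitute is full, and no cycle has been created.

The members coming from $A$ avoid the sites filled in Step 2, so the plan is basic. Their number $m$ satisfies $(1-5\eta)n\le m\le n$ and depends only on $A$.

*Step 4: filling almost all sites.* Let $r$ be the number of non-full sites outside $F_4$. While $r>\sqrt n$, perform the following round.

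If at least $r/3$ of these sites have the same residual, apply a halving to them. Otherwise the $\lfloor r/4\rfloor$ smallest residuals are strictly below the $\lfloor r/4\rfloor$ largest. In that case make $\lfloor r/(16N)\rfloor$ moves, with anchors from the first group and the other sites from the second, using no site twice.

Each round fills a fixed proportion of the remaining sites. There are thus $O(\log n)$ rounds, which justifies the degree bound.

*Step 5: the last sites.* Fix $w$ such that thin $N$-regular systems exist on every set of at least $w$ sites. For each non-full site $i\notin F_4$, with residual $\rho$, take $N$ disjoint groups of unused sites of $F_4$, of sizes $w,w+1,\dots,w+1$. Put a thin $N$-regular system with weights $1-\rho/N$ on each group. Adjoin $i$ to the first group, split the union into $w+1$ disjoint transversals of the groups, and give these weight $\rho$. A cycle through a transversal must contain a second, disjoint one, so thinness is preserved. Cover the unused part of $F_4$ by a thin $N$-regular system with weights one.

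All sites are now full. Replace the weights introduced in this step by nonnegative weights with the same row sums and linearly independent support. These members avoid all sites that were full after Step 4. The entire support $\mathcal H$ is therefore linearly independent, and we have an extreme point counted by $W(\ell)$.

*Step 6: counting.* Step 2 makes $g\le|F_1|$ moves, each with at least $(\tau n/C)^{N-1}$ outcomes, and $\tau^g\ge e^{-\eta n}$. A move in Step 4, made when $r$ sites outside $F_4$ are non-full, has at least $(r/C)^{N-1}$ outcomes. Because the plan is basic, $r$ starts at $\ell-m-g-O(n^{2/3})$, which lies in $[4\eta n,12\eta n]$. It then runs through all integers down to $\sqrt n$, with $O(\log n)$ exceptions caused by the five-cycles. Along every run, the product of the numbers of outcomes is thus at least

$$n^{(N-1)(\ell-m)}\eta^{C\eta n}. \tag{3.1}$$

There are consequently at least this many runs.

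Given $A$ and the final support $\mathcal H$, a run is recovered by naming, move by move, a member of $\mathcal H$ through the anchor. No site is an anchor more than $\Delta+1$ times, and there are at most $12\eta n$ moves. The degrees of $\mathcal H$ sum to at most $N\ell$. By the arithmetic–geometric mean inequality, the product of the degrees of the anchors is at most $\eta^{-C\eta n}$. Hence (3.1), with a larger $C$, also bounds from below the number of distinct extreme points obtained from $A$.

Finally, fix $\mathcal H$ and $m$. There are at most $\eta^{-C\eta n}$ ways to specify the members of $\mathcal H$ not coming from $A$ and the set of replaced surplus sites. These data determine $m$ members of $A$. The others can be chosen in at most

$$\sum_{j\le n-m}\binom{n^N}{j}\le n^{(N-1)(n-m)}\eta^{-C\eta n}$$

ways. Taking the most frequent value of $m$ gives $W(\ell)\ge|\mathcal A|\,n^{(N-1)(\ell-n)}\eta^{C\eta n}$. Since $B(\ell)\le B(n)\,n^{(N-1)(\ell-n)}e^{C\eta n}$, the proposition follows. ∎

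## 4 An Entropy Bound for the Number of Extreme Points

We now construct nearly extremal systems by prescribing the statistics of the weights that meet at a site. Counting graphs with prescribed local statistics is a standard technique [3]. Smoothing before taking entropies also appears in the study of almost eigenvectors [1].

Write $H$ for Shannon entropy and $h$ for differential entropy; see [7] for their basic properties. We use that $h$ is upper semicontinuous under weak convergence with bounded first absolute moments. This follows from the lower semicontinuity of the entropy relative to a Cauchy law.

**Definition 4.1.** A *site law* consists of a bounded random integer $k\ge1$ and positive random variables $\xi_0,\dots,\xi_k$ with sum $N$. We require that $k$ be independent of $\xi_0$, that $h(\xi_0)$ and $h(\xi_1,\dots,\xi_{k-1}\mid\xi_0,k)$ be finite, and that

$$\mathbb E\sum_{j=1}^k\phi(\xi_j)=(N-1)\,\mathbb E\phi(\xi_0)\quad\text{for all bounded Borel }\phi. \tag{4.1}$$

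In particular $\mathbb Ek=N-1$. The entropy of an empty vector is zero. The *value* of the site law is

$$\Phi=\Phi_0+H(k)-\mathbb E\log k!+h(\xi_1,\dots,\xi_{k-1}\mid\xi_0,k)-(N-2)h(\xi_0),$$

where

$$\Phi_0=(N-1)\log(N-1)-N+\log N-\frac{\log N!}{2N}.$$

**Theorem 4.2 (entropy bound).** *For fixed $N\ge3$ and every site law, $W(\ell)\ge e^{\Phi\ell-o(\ell)}B(\ell)$.*

*Proof.* Take $\Delta\ge N$ with $k+1\le\Delta$. Fix a small $\eta>0$, choose $a$ with $\mathbb P(\xi_0<3a)<\eta/2$, and take $\varepsilon$ from Proposition 3.2. We will choose $s>0$ small, then $\delta>0$ small, then an integer $q$ large. Finally $n\to\infty$.

*Step 1: smoothing and rounding.* Let $\zeta_0,\zeta_1,\dots$ be independent copies of a bounded centred variable with variance one and entropy at least $\frac12\log(2\pi e)-\eta$, independent of the site law. Put $\xi_j'=\xi_j+\delta\zeta_j$. Replace the last coordinate by $\sum\xi_j'-N=\delta\sum\zeta_j$, a change of variables with Jacobian one. Apply the entropy power inequality to this coordinate, and condition the others on all the $\zeta_j$. This gives

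$$h(\xi_0',\dots,\xi_k'\mid k)\ge\Lambda+h(\xi_0,\dots,\xi_{k-1}\mid k)-\eta,\qquad \Lambda=\tfrac12\mathbb E\log\big(2\pi e\delta^2(k+1)\big).$$

Round $\xi_j'$ down to $w_j\in q^{-1}\mathbb Z$. Then $|w_j-\xi_j|\le K\delta$, where $K$ depends only on $\eta$. The tuple $(k,w_0,\dots,w_k)$ takes finitely many values and satisfies (4.1). For small $\delta$ and large $q$,

$$\begin{aligned}
H(k,w_0,\dots,w_k)&>H(k)+h(\xi_0,\dots,\xi_{k-1}\mid k)+\Lambda+N\log q-2\eta,\\
H(w_0)&<h(\xi_0)+\log q+\eta,\\
\mathbb E\frac{(\sum_jw_j-N)^2}{k+1}&<(1+\eta)\delta^2,\qquad \mathbb P(w_0<2a)<\eta/2 .
\end{aligned} \tag{4.2}$$

The first line uses Jensen's inequality and the second uses upper semicontinuity.

Condition (4.1) is now a finite system of rational linear equations in the probabilities. We may therefore perturb these to rational numbers with the same support, keeping (4.1) and (4.2), and changing $\mathbb E\log k!$ and $\mathbb E\log(k+1)$ by at most $\eta$. Let $n$ be a multiple of their common denominator.

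*Step 2: a family of matrices.* Assign tuples $(k_i,w_{i0},\dots,w_{ik_i})$ to the rows $i\in[n]$ with exactly these frequencies. Give column $i$ the weight $w_{i0}$ and $N-1$ slots, and write $w=(w_{i0})_i$. Match the row slots $(i,j)$, $1\le j\le k_i$, bijectively with the column slots, so that $(i,j)$ goes to a column of weight $w_{ij}$. This is possible by (4.1). By Stirling's formula, the number of these *arrangements* is

$$\Big(\frac{(N-1)n}e\Big)^{(N-1)n}\exp\Big(n\big[H(k,w_0,\dots,w_k)-(N-1)H(w_0)\big]+o(n)\Big). \tag{4.3}$$

Let $A$ be the identity matrix plus the matrix counting matched slots. It has column sums $N$ and row sums $d_i=k_i+1$, and $(Aw)_i=\sum_jw_{ij}$.

Identify row $i$ with column $i$. A cycle in the bipartite multigraph of $A$ that uses $j$ matched pairs then visits at most $j$ indices. Any $j$ prescribed pairs occur with probability $O(n^{-j})$. So the expected number of cycles of each fixed length is bounded. Discarding a proportion $o(1)$ of the arrangements, we may assume that there are at most $\log n$ cycles of length at most $L_n$, for some $L_n\to\infty$.

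*Step 3: determinants and permanents.* Let $\bar A$ be the $0$–$1$ matrix with the same support as $A$. With independent random signs on its entries, the expected squared determinant equals $\operatorname{per}\bar A$, an identity of Godsil and Gutman [11]. Hence some signing $\tilde A$ satisfies $(\det\tilde A)^2\ge\operatorname{per}\bar A\ge1$.

Signs cancel along closed walks in a tree. Thus $\operatorname{tr}(AA^T)^j=\operatorname{tr}(\tilde A\tilde A^T)^j+o(n)$ for each fixed $j$. Both spectra lie in $[0,N\Delta]$. Polynomial approximation of the logarithm gives, for each fixed $t>0$,

$$\det(AA^T+t^2I)\ge e^{-o(n)}\operatorname{per}\bar A . \tag{4.4}$$

Taking $t=s$ shows, as in Lück's argument [16], that

$$A\text{ has at most }Cn/\log(1/s)\text{ singular values below }s. \tag{4.5}$$

*Step 4: forgetting the weights.* Put $D=\operatorname{diag}(d_i)$ and $t=\sqrt\eta\,\delta/(N+2)$. By (4.2), for large $q$ every $u\in w+[0,1/q)^n$ satisfies

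$$|D^{-1/2}(Au-N\mathbf 1)|^2+t^2|u|^2\le(1+3\eta)\delta^2n .$$

Comparison with a Gaussian integral bounds the volume of this ellipsoid by

$$e^{(1+3\eta)n/2}(2\pi\delta^2)^{n/2}\det(A^TD^{-1}A+t^2I)^{-1/2}.$$

Since $D\ge I$, the determinant is at least $\det(AA^T+t^2I)/\det D$. By (4.4), a given $A$ therefore occurs with at most

$$q^n\,e^{(\Lambda+O(\eta))n}(\operatorname{per}\bar A)^{-1/2}$$

vectors $w$.

A pair $(A,w)$ comes from at most $(N-1)!^n\prod_ik_i!$ arrangements. A multiset of columns has at most $\operatorname{per}\bar A$ orderings with nonzero diagonal. Brègman's inequality [4] gives $\operatorname{per}\bar A\le N!^{n/N}$. So each multiset of columns comes from at most

$$N!^{n/(2N)}(N-1)!^n\,q^n\exp\big(n[\Lambda+\mathbb E\log k!+O(\eta)]\big)$$

arrangements. Divide (4.3) by this number and insert (4.2). The terms $\Lambda$ and $\log q$ cancel, leaving at least $e^{(\Phi-O(\eta))n}B(n)$ distinct multisets.

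*Step 5: near extremality.* Delete the $O(\log n)$ columns on cycles of length at most 6. The result is a thin system, and each such system arises from at most $e^{o(n)}$ multisets. On the remaining columns set $x=(w-K\delta\mathbf 1)^+$. Every row tuple is within $K\delta$, entry by entry, of a positive tuple with sum $N$. Hence $Ax\le N\mathbf 1$ and $\sum x_c\ge(1-O(K\delta))n$. If $K\delta\le a$, condition 1 of Definition 3.1 holds.

Let $y\in Y$, and extend $x$ and $y$ by zero to the deleted columns. The vector $N\mathbf 1-Ay\in[0,N]^n$ has sum $O(K\delta n)$, and the same holds for $x$. Thus $|A(y-x)|^2=O(K\delta n)$. Let $E$ be the span of the right singular vectors in (4.5). For $\delta$ small in terms of $s$, the vector $y-x$ is within $\varepsilon\sqrt n/2$ of the ball of radius $N\sqrt n$ in $E$. That ball can be covered by $(1+4N/\varepsilon)^{\dim E}$ balls of radius $\varepsilon\sqrt n/2$. For small $s$ this number is at most $e^{\varepsilon n}$, which is condition 2.

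For every large $\ell$ there is an allowed $n$ with $6\eta n\le\ell-n\le7\eta n$. Apply Proposition 3.2 and let $\eta\to0$. ∎

It remains to choose good site laws. The first choice works for every $N\ge3$, and the second is asymptotically optimal.

**Lemma 4.3.** *For each $N\ge3$ there is a site law with $\Phi\ge\log p_N+0.11$.*

*Proof.* Let $k=N-2,N-1,N$ with probabilities $\frac14,\frac12,\frac14$. Given $k$ and $\xi_0$, let $(\xi_1,\dots,\xi_k)$ be uniform on the simplex with sum $N-\xi_0$. Let $k'$ be the size-biased version of $k$. Given $k'$, let $\beta$ have law $\mathrm{Beta}(1,k'-1)$, with $\beta=1$ if $k'=1$.

Condition (4.1) says that $u=\xi_0/N$ has the same law as $(1-u)\beta$, with $\beta$ independent of $u$. This is solved by $u=\beta_1-\beta_1\beta_2+\beta_1\beta_2\beta_3-\cdots$ with independent copies $\beta_j$. Since $\mathbb E\beta=1/(N-1)$, we get $\mathbb E\xi_0=1$ and hence $h(\xi_0)\le1$.

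Put $\lambda=-\mathbb E\log(1-u)$. For $k'\ge2$ and $z\in[0,1]$, convexity gives $-\mathbb E[\log(1-z\beta)\mid k']\le z/(k'-1)$. For $N\ge4$ it follows that $\lambda\le\frac1N\mathbb E\frac k{k-1}$. Thus $\lambda\le19/48$ for $N=4$, and $(N-2)\lambda\le1$ for $N\ge5$.

For $N=3$, the variable $k'$ equals $1,2,3$ with probabilities $\frac18,\frac12,\frac38$, and $-\mathbb E\log\beta=17/16$. The iterates $u_{j+1}=(1-u_j)\beta_{j+1}$ with $u_0=1/3$ have mean $1/3$ and converge in law to $u$. The corresponding quantities $\lambda_j$ are finite and satisfy

$$\lambda_{j+2}\le\tfrac18\big(\lambda_j+\tfrac{17}{16}\big)+\tfrac{11}{24}.$$

By Fatou's lemma, $\lambda\le227/336$.

In all cases $0<u<1$ almost surely. The law of $u$ is a finite mixture of the laws of $(1-u)\beta$ for fixed $k'\ge2$ and, when $N=3$, of their reflections about $1/2$. Each of these has entropy at least $-\lambda-O(1)$, so $h(\xi_0)$ is finite. Moreover,

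$$h(\xi_1,\dots,\xi_{k-1}\mid\xi_0,k)=(N-2)(\log N-\lambda)-\mathbb E\log(k-1)! .$$

We have a site law, and

$$\Phi-\log p_N\ge\log\frac{(N-1)^{N-1}}{(N-2)!}-\frac{\log N!}{2N}+\frac32\log2-\frac14\log\frac N{N-2}-(N-2)(1+\lambda).$$

The right side exceeds $0.17$ for $N=3$ and $0.27$ for $N=4$. For $N\ge5$, Stirling's bound and $N!^{1/N}\le(N+1)/2$ show that it is at least

$$\frac12\log\frac{N-1}{\pi(N+1)}-\frac1{48}+\frac32\log2-\frac14\log\frac53>0.11 .\qquad∎$$

Let $\mu_*$ denote the half-normal law of mean one, with density $\frac2\pi e^{-u^2/\pi}$ on $[0,\infty)$.

**Lemma 4.4.** *There are site laws with $\liminf_{N\to\infty}\Phi\ge-\log2$.*

*Proof.* Fix a probability density $g$ on an interval $[0,L]$, bounded above and away from zero, with mean one and variance $\sigma^2$. Fix a bounded symmetric variable $Z$ with bounded density and variance $v$. Let $k-(N-1)$ be the integer nearest to $\sqrt NZ$. Given $k$ and $\xi_0\in[0,L]$, let $\xi_1,\dots,\xi_k$ be independent with density $g$, conditioned to have sum $N-\xi_0$.

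In this proof $o(1)$ refers to $N\to\infty$. The local limit theorem for bounded densities gives, uniformly,

$$g^{*k}(N-\xi_0)=\frac{1+o(1)}{\sqrt{2\pi\sigma^2N}}\,e^{-Z^2/(2\sigma^2)} .$$

It also shows that the conditional density $g(u)\,g^{*(k-1)}(N-\xi_0-u)/g^{*k}(N-\xi_0)$ of $\xi_1$ is $(1+o(1))g(u)$. Averaging over the size-biased law of $k$ yields a Markov kernel that contracts total variation. Let $\xi_0$ have its stationary law. Then (4.1) holds, and $\xi_0$ has density $(1+o(1))g$.

Put $\chi=-\mathbb E\log g(\xi_0)$, so that $h(\xi_0)\le\chi=h(g)+o(1)$. By (4.1),

$$h(\xi_1,\dots,\xi_{k-1}\mid\xi_0,k)=(N-1)\chi+\mathbb E\log g^{*k}(N-\xi_0).$$

Also $H(k)\ge\frac12\log N+h(Z)$, and Stirling's formula gives $\Phi_0-\mathbb E\log k!=-\frac12\log(2\pi e)-\frac v2+o(1)$. Therefore

$$\liminf_{N\to\infty}\Phi\ge h(g)+h(Z)-\tfrac12\log(2\pi e)-\tfrac12\log(2\pi\sigma^2)-\tfrac v2(1+\sigma^{-2}).$$

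Let $Z$ run through truncations of a Gaussian of variance $\sigma^2/(1+\sigma^2)$. The right side tends to $h(g)-\frac12\log\big(2\pi e(1+\sigma^2)\big)$. As $g$ runs through rescaled truncations of $\mu_*$, this tends to $-\log2$. A diagonal choice finishes the proof. ∎

*Proof of Theorem 2.1.* Set $\vartheta_N=\liminf_{\ell\to\infty}(W(\ell)/B(\ell))^{1/\ell}$. Lemmas 2.2 and 2.3 give (2.1) and $\vartheta_N\le1/2$. Theorem 4.2 and Lemmas 4.3 and 4.4 give the other properties of $\vartheta_N$. By Lemmas 2.3 and 2.4, $|\mathcal E^{\rm Monge}|$ is of order $R(\ell)$ in all three cases, which proves (2.2). Finally, $e^{-0.11}<0.9$ and $p_N\sim(2\pi N)^{-1/2}$. ∎

## 5 Distribution of the Extremal Coefficients

The weights of a Monge state are integers. By contrast, the law $\mu_*$ that led to the optimal lower bound also describes almost all extreme points when $N$ is large.

**Theorem 5.1 (half-normal law).** *For each $\varepsilon>0$ there are $\alpha>0$ and $N_0$ with the following property. If $N\ge N_0$ and $\ell\ge\ell_0(N,\varepsilon)$, then all but a proportion $e^{-\alpha\ell}$ of the elements of each of $\mathcal E_{\rm sym},\mathcal E_{\rm rep},\mathcal E_{\rm red}$ satisfy*

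$$\sup_{s\ge0}\Big|\frac{\#\{c:x_c>s\}}\ell-\frac2\pi\int_s^\infty e^{-u^2/\pi}\,du\Big|\le\varepsilon . \tag{5.1}$$

*For $\mathcal E_{\rm red}$, this means that (5.1) holds for every extreme point $x$ of $P$ with the given two-point marginal.*

*Proof.* Let $A$ be an $\ell\times\ell$ matrix with independent columns, each obtained by placing $N$ particles independently and uniformly on the sites. Let $\mathcal M$ be the weakly compact set of probability measures on $[0,\infty)$ with mean at most one. For $U\subset\mathcal M$, let $\Omega_U$ be the event that $Ax=N\mathbf 1$ has a solution $x\ge0$ with empirical law in $U$.

**Claim.** Each $\mu\in\mathcal M\setminus\{\mu_*\}$ has a neighbourhood $U$ and a number $\vartheta<1/2$ such that $\mathbb P(\Omega_U)\le\vartheta^\ell$ for all large $N$ and $\ell\ge\ell_0(N)$.

We first deduce the theorem. Extend the support of each extreme point to a basis of configurations. Different points give different bases, each with $\ell!$ orderings. Matrices in which more than $\ell/\sqrt{\log\ell}$ columns are not subsets are superexponentially rare, both under $\mathbb P$ and among all $M^\ell$ matrices. Every other matrix has probability at least $e^{-o(\ell)}M^{-\ell}$.

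The closure of the set of laws violating (5.1) does not contain $\mu_*$. By compactness and the claim, at most $\vartheta^\ell\binom M\ell$ extreme points violate (5.1), for some $\vartheta<1/2$ independent of the large number $N$. Now use (2.1) and $\vartheta_N\to1/2$.

To prove the claim, fix a small $\eta>0$ and put $t=\eta\sqrt N$ and $\delta=\eta^2\sqrt N$. Constants called $C$ are now absolute.

*Step 1: an upper bound for the determinant.* For large $N$, outside an event of probability $3^{-\ell}$,

$$F(A):=\log\det(A^TA+t^2I)\le\ell\big(\log(N/e)+4\eta\big). \tag{5.2}$$

To see this, first let the entries be independent Bernoulli variables with mean $N/\ell$. A $j\times j$ minor has second moment at most $(N+1)\,j!\,(N/\ell)^j$. By the Cauchy–Binet formula,

$$\mathbb Ee^F\le(N+1)\,\ell!\,(N/\ell)^\ell\sum_i\frac{(\eta\ell)^{2i}}{i!^2}\le(N/e)^\ell e^{2\eta\ell+o(\ell)}.$$

We now argue as in [12]. The function $s\mapsto\log(s^2+t^2)$ is a difference of two even convex $C/t$-Lipschitz functions. Hence $F$ is a difference of two convex functions that are $C\sqrt\ell/t$-Lipschitz in the Hilbert–Schmidt norm. By Talagrand's inequality [20], a convex 1-Lipschitz function of independent $[0,1]$-valued variables deviates from its mean by $r$ with probability at most $Ce^{-r^2/C}$. Thus

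$$\mathbb P(F>\mathbb EF+\eta\ell)\le Ce^{-\eta^4N\ell/C}.$$

Conditioning all column sums to equal $N$ multiplies this by at most $(C\sqrt N)^\ell$ and makes the columns uniform subsets. Outside a superexponentially rare event, our original model can be coupled to this one by changing $o(\ell)$ columns. Each change alters $F$ by at most $\log(1+N^2/t^2)$. This proves (5.2).

*Step 2: one solution yields many approximate solutions.* Suppose that (5.2) holds and that $x$ witnesses $\Omega_U$. Put $Q(z)=|Az|^2/\delta^2+|z|^2/\eta^2$. If $q\ge\eta^{-2}$ is a sufficiently large integer, depending on $N$ and $\eta$, independent unbiased rounding gives $x'\in q^{-1}\mathbb Z^\ell$ with $Q(x'-x)\le\eta\ell$. Pairing the points $x'\pm z$ and then using Poisson summation, we obtain

$$\sum_{u\in q^{-1}\mathbb Z^\ell}e^{-Q(u-x)/2}\ge e^{-\eta\ell/2}q^\ell\int e^{-Q(z)/2}\,dz\ge\big(q\eta^2\sqrt{2\pi e}\,e^{-3\eta}\big)^\ell .$$

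The terms with $|u-x|^2>\eta\ell$ contribute at most $(5q\eta e^{-1/(4\eta)})^\ell$, which is negligible for small $\eta$.

Let $\mathcal U$ be the set of lattice points within distance $\sqrt{\eta\ell}$ of some vector in $[0,N]^\ell$ with average one and empirical law in $U$. Markov's inequality gives

$$\mathbb P(\Omega_U)\le3^{-\ell}+2\big(q\eta^2\sqrt{2\pi e}\,e^{-3\eta}\big)^{-\ell}\sum_{u\in\mathcal U}\mathbb E\,e^{-|Au-N\mathbf 1|^2/(2\delta^2)} .$$

*Step 3: decoupling the sites.* The entries of vectors in $\mathcal U$ range over $O(\sqrt\ell)$ values. There are thus $e^{o(\ell)}$ possible empirical laws $\nu$. Each belongs to at most $e^{\ell H(\nu)}=(qe^{h(\tilde\nu)})^\ell$ vectors, where $\tilde\nu$ is $\nu$ convolved with the uniform law on $[-\frac1{2q},\frac1{2q}]$.

For each value, replace the number of particles carrying that weight by a Poisson variable of the same mean. All these variables equal their means with probability $e^{-o(\ell)}$. After the replacement, the entries of $Au$ are independent compound Poisson variables with intensity $N\nu$. Fourier inversion bounds the expectation above by $e^{o(\ell)}(\eta^2J(\nu))^\ell$, where

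$$J(\nu)=\frac1{\sqrt{2\pi}}\int\exp\Big(-\frac{\eta^4\omega^2}2-N\int\Big(1-\cos\frac{\omega s}{\sqrt N}\Big)d\nu(s)\Big)d\omega .$$

It therefore suffices to bound

$$e^{3\eta}\,\frac{e^{h(\tilde\nu)}}{\sqrt{2\pi e}}\,J(\nu) \tag{5.3}$$

by a constant below $1/2$, uniformly in $\nu$ and in large $N$.

*Step 4: estimating $J$.* For $L\geq1$ put

$$v=\eta^4+\int_{|s|\le L}s^2d\nu,\qquad \kappa=\int_{L<s\le1.01N}s\,d\nu,\qquad \Gamma(\rho)=\frac1{2\pi}\int_{-\pi}^\pi e^{-\rho(1-\cos\omega)}d\omega .$$

The function $\Gamma(\rho)=e^{-\rho}\sum_j(\rho/2)^{2j}/j!^2$ decreases strictly from $1$. It satisfies $\Gamma(\rho)\le C/\sqrt\rho$ and $\Gamma(0.99)<0.47$. For fixed $L$ and $\eta$ we claim that, uniformly in $\nu$,

$$J(\nu)\le v^{-1/2}\Big(\min\Big\{1,\ \Gamma(0.99\kappa)+C\sqrt{\tfrac v{\kappa L}}\Big\}+o_{N\to\infty}(1)\Big). \tag{5.4}$$

Expand the cosine for $|s|\le L$, using $e^{-\eta^4\omega^2/2}$ as a dominating function. Up to the stated error, $J$ is then at most $v^{-1/2}$ times the expectation of the factor coming from $L<s\le1.01N$, with $\omega$ a centred Gaussian of variance $1/v$. This factor is at most one.

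If $\kappa>0$, apply Jensen's inequality with the probability measure $s\,d\nu/\kappa$. It bounds the expectation by

$$\sup_{L<s\le1.01N}\mathbb E\exp\Big(-\frac{\kappa N}s\Big(1-\cos\frac{\omega s}{\sqrt N}\Big)\Big).$$

Modulo $2\pi$, the variable $\omega s/\sqrt N$ has density at most $\frac1{2\pi}+C\sqrt{vN}/s$. The last expectation is therefore at most $\Gamma(\kappa N/s)(1+C\sqrt{vN}/s)$, which gives (5.4).

*Step 5: conclusion.* Choose $L$ not to be an atom of $\mu$. As $\eta\to0$ and $U$ shrinks to $\mu$, the laws $\nu$ and $\tilde\nu$ converge weakly to $\mu$ with bounded first absolute moments, uniformly in $N$. The mean of $\nu$ is $1+O(\sqrt\eta)$. Negative values and values above $1.01N$ contribute $O(\sqrt\eta)$ to it. If $m$ is the mean of $\mu$, we obtain

$$\limsup h(\tilde\nu)\le h(\mu),\qquad v\to v_L:=\int_0^Ls^2d\mu,\qquad \kappa\to1-\int_0^Ls\,d\mu\ge1-m .$$

Since $m$ is finite, $v_L=o(L)$ as $L\to\infty$.

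Suppose $\mu\ne\delta_0$. Half-normal laws uniquely maximize entropy on $[0,\infty)$ for a given second moment. Hence

$$\lim_{L\to\infty}\frac{e^{h(\mu)}}{\sqrt{2\pi e\,v_L}}\le\frac12,$$

with equality only if $\mu$ is half-normal. If $m=1$, the inequality is strict because $\mu\ne\mu_*$. If $m<1$, then (5.4) supplies the additional factor $\Gamma(0.99(1-m))<1$ as $L\to\infty$. In both cases, choosing $L$, then $\eta$ and $U$, and then $N$ large bounds (5.3) by a constant below $1/2$.

Finally, let $\mu=\delta_0$ and take $L=1$. Choose $U$ after $\eta$ so that $\rho=\nu(\{|s|>1\})\le5\eta$. Apply the maximum entropy bound for a given second moment to the part $|s|\le1$, and the bound for a given first absolute moment to the rest. This gives

$$h(\tilde\nu)\le\frac{1-\rho}2\log\frac{2\pi ev}{1-\rho}+C\rho\log\frac1\rho\le\frac12\log(2\pi ev)+C\eta\log\frac1\eta,$$

where we used $v\ge\eta^4$. Now $v\to0$ and $\kappa\to1$, so the upper limit of (5.3) is at most $\Gamma(0.99)<1/2$. This proves the claim and the theorem. ∎

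Several questions remain open. For a fixed $N$ we have not determined the exact exponential rate, nor shown that $(|\mathcal E|/\binom M\ell)^{1/\ell}$ converges. For $N=3$ our estimates place its limit points in $[0.26,0.5]$. We have also not treated the regime in which $N$ grows in proportion to $\ell$. Lastly, our results give every extreme point the same weight and make no assertion about an individual cost. It would be interesting to know whether the optimizers of discretized Coulomb problems resemble the typical extreme points described by Theorem 5.1.
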